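# On two Bernstein-von Mises theorems of Le Cam

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a technical report, Le Cam (1986a) takes up two questions about the Gaussian approximation of posterior distributions in total variation. One, due to David Blackwell, asks for necessary and sufficient conditions. The answer, Theorem 2 of the report, is its central result. It applies to asymptotically shift invariant priors of bounded mass, and to Gaussian measures whose matrices, with their inverses, are bounded in probability. The other question, due to Albert Lo, asks whether differentiability in quadratic mean is enough in the i.i.d. case. Theorem 1 of the report says that it is, given identifiability, continuity, a testing condition and a locally flat prior. Both proofs are deferred to a monograph (Le Cam, 1986b).

Our main purpose is to give a short and complete proof of Theorem 2. The only earlier proof known to us is Le Cam's. According to the outline in the report, it first constructs centerings by correcting a preliminary estimate, and then controls ratios of densities for these centerings. We avoid the construction by letting the center depend on the unknown parameter as well as on the observations. This costs nothing: the posterior distribution depends only on the observations, and so does the Gaussian measure that fits it best. What remains is an approximate form of Cauchy's functional equation, which takes a few lines. The argument uses only basic measure theory. It also shows that two of Le Cam's four conditions, and the shift invariance of the priors, can be omitted.

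We also prove Theorem 1 in its full generality, taking the usual LAN expansion as known. Here the closest arguments are those of Le Cam and Yang (2000, Section 8.4) and van der Vaart (1998, Theorem 10.1 and Lemma 10.3). The latter is the simplest we know, and it treats an interior point at which the prior density is continuous. We borrow from it the use of a bounded score, of blocks of observations and of Hoeffding's inequality. Its two families of tests become a single average, and its separate concentration and local steps become one application of dominated convergence.

Other related results have different hypotheses. Ghosal, Ghosh and Samanta (1995) characterize convergence of posterior distributions under the conditions of Ibragimov and Has'minskii. Brunel (2026) gives a direct proof for log-concave posterior distributions.

Section 2 contains two standard lemmas. Section 3 treats Theorem 1, and Section 4, which is independent of it, treats Theorem 2. We do not consider the application to arrays of independent observations made in Section 5 of the report.

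## 2. Notations and two elementary facts

The parameter lies in $\mathbb R^k$. Lebesgue measure is written $\lambda$ or $dt$, and $B(R)=\{t:|t|\le R\}$. The symbol $\|\cdot\|$ denotes the $L_1$-norm of a measure or the operator norm of a matrix. A finite joint measure of observations and parameter is disintegrated as
$$S(dx,d\theta)=S'(dx)F_x(d\theta),$$
where the $F_x$ are probability measures. We write $dQ/dP$ for the density of the part of $Q$ dominated by $P$.

Let $P_n$ be positive measures of bounded mass. Variables $Y_n$ *tend to zero in probability* if $P_n\{|Y_n|>\epsilon\}\to0$ for each $\epsilon>0$. They are *tight* if $\lim_{b\to\infty}\limsup_nP_n\{|Y_n|>b\}=0$. Two sequences $P_n,Q_n$ are *contiguous* if $P_n(D_n)\to0$ is equivalent to $Q_n(D_n)\to0$.

The first lemma is a form of Scheffé's argument. Inequalities like the second, and their use on joint measures, are found in Le Cam and Yang (2000).

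**Lemma 1.** *Let $P_n,Q_n$ be contiguous and of bounded mass. Let $q_n>0$ be functions such that $\log(dQ_n/dP_n)-\log q_n\to0$ in $P_n$-probability. If the $q_n$ are bounded by a constant $M$ on sets $E_n$, then $\|1_{E_n}(Q_n-q_nP_n)\|\to0$.*

**Proof.** Let $D_n$ be the union of $E_n\cap\{|dQ_n/dP_n-q_n|>\epsilon\}$ and of a $P_n$-null set carrying the singular part of $Q_n$. Then $P_n(D_n)\to0$, hence $Q_n(D_n)\to0$. The norm is at most $\epsilon\|P_n\|+Q_n(D_n)+MP_n(D_n)$. ∎

**Lemma 2.** *For finite positive measures $S=S'(dx)F_x(d\theta)$ and $\tilde S=\tilde S'(dx)G_x(d\theta)$,*
$$\int\|F_x-G_x\|\,\tilde S'(dx)\le2\|S-\tilde S\|.$$

**Proof.** The left side is the distance from $\tilde S'(dx)F_x(d\theta)$ to $\tilde S$. Passing through $S$ bounds it by $\|\tilde S'-S'\|+\|S-\tilde S\|$, and $\|\tilde S'-S'\|\le\|S-\tilde S\|$. ∎

When $x$ takes a single value, this says that for nonzero finite positive measures $\alpha,\beta$,
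$$\Big\|\frac{\alpha}{\|\alpha\|}-\frac{\beta}{\|\beta\|}\Big\|\le\frac{2\|\alpha-\beta\|}{\|\beta\|}.\tag{1}$$

## 3. The standard i.i.d. case

Let $P_{\theta,n}$ be the distribution of $n$ independent observations $X_1,\dots,X_n$ from $p_\theta$, $\theta\in\Theta$, and let $\mathbb E_\theta$ be the expectation. Le Cam's assumptions are the following.

(A1) The set $\Theta\subset\mathbb R^k$ is locally closed and contains the true value $0$.

(A2) The map $\theta\mapsto p_\theta$ is one to one.

(A3) For every bounded measurable $\phi$, the function $\theta\mapsto\int\phi\,dp_\theta$ is continuous.

(A4) For some compact $K\subset\Theta$ and some $\epsilon_0<1/2$, a test $\omega$ based on a fixed number $m$ of observations satisfies $\mathbb E_0\omega>1-\epsilon_0$, and $\mathbb E_\theta\omega<\epsilon_0$ on $\Theta\setminus K$.

(A5) In the Hilbert space of square roots of measures, $\sqrt{dp_\theta}=\sqrt{dp_0}+\theta'V+o(|\theta|)$ as $\theta\to0$ in $\Theta$. The Gram matrix of $V=(V_1,\dots,V_k)$ is nonsingular.

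(A6) The $p_0$-singular part of $p_\theta$ has mass $o(|\theta|^2)$.

(A7) The prior is a fixed probability measure on $\Theta$ with Lebesgue density $f$.

(A8) For some $a\in(0,\infty)$, as $\epsilon\to0$,
$$\eta(\epsilon):=\epsilon^{-k}\int_{\Theta\cap B(\epsilon)}|f-a|\,d\lambda\to0,\qquad\liminf\epsilon^{-k}\lambda[\Theta\cap B(\epsilon)]>0.$$

By (A3) the family is dominated by a countable mixture of its members and is weakly continuous in the corresponding $L_1$. It therefore has jointly measurable densities.

A linear map that is $o(|\theta|)$ along $\Theta$ must vanish. Otherwise $\Theta\cap B(\epsilon)$ would lie in a slab of width $o(\epsilon)$, contrary to (A8). By (A5) and (A6), this applies to the $p_0$-singular component of $\theta'V$. Thus $V=\frac12g\sqrt{dp_0}$ for a square integrable vector $g$, and $\Gamma=\int gg'\,dp_0$ is positive definite. Put
$$Z_n=n^{-1/2}\sum_{i=1}^n g(X_i),\qquad T_n=n^{-1/2}\Gamma^{-1}Z_n.$$

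**Theorem 1.** *Assume (A1) to (A8). Let $F_{x,n}$ be the posterior distribution, and let $G_{x,n}$ be the Gaussian measure $\mathcal N(T_n,(n\Gamma)^{-1})$ conditioned on $\Theta$. Then*
$$\int\|F_{x,n}-G_{x,n}\|\,P_{0,n}(dx)\to0.$$

We use two classical results. Hoeffding's (1963) inequality says that the mean of $l$ independent variables with values in $[-M,M]$ deviates from its expectation by $u$ or more with probability at most $2\exp\{-lu^2/(2M^2)\}$.

The LAN expansion says that if probability measures satisfy $\sqrt n(\sqrt{dp^{(n)}}-\sqrt{dp_0})\to\frac12h\sqrt{dp_0}$, then $\int h\,dp_0=0$, the $n$-fold products of $p^{(n)}$ and $p_0$ are contiguous, and their log likelihood ratio differs from $n^{-1/2}\sum h(X_i)-\frac12\int h^2dp_0$ by a term tending to zero in probability. This also holds along subsequences. See van der Vaart and Wellner (1996, Section 3.10, in particular Lemma 3.10.11).

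**Proof.** *1) A separating statistic.* There is a bounded vector valued function $\psi$ of $m$ observations, and a $c_0>0$, such that
$$|\mathbb E_\theta\psi-\mathbb E_0\psi|\ge c_0\min(|\theta|,1)\quad\text{for all }\theta\in\Theta.\tag{2}$$
Take for its first coordinates $\phi=g/(1+|g|)$, evaluated at $X_1$. By (A5),
$$\mathbb E_\theta\phi-\mathbb E_0\phi=\Big(\int\frac{gg'}{1+|g|}\,dp_0\Big)\theta+o(|\theta|).$$
The matrix is positive definite, so (2) holds on some neighborhood $|\theta|<\delta$. The coordinate $\omega$ takes care of $\Theta\setminus K$. By (A2) and (A3), the compact set $K\cap\{|\theta|\ge\delta\}$ is covered by finitely many relatively open sets $\{\theta:p_\theta(A_j)\ne p_0(A_j)\}$. The continuous function $\max_j|p_\theta(A_j)-p_0(A_j)|$ is bounded away from zero on it. Adjoining the indicators $1_{A_j}(X_1)$ gives (2).

For $n\ge m$, let $\bar\psi_n$ be the average of $\psi$ over $\lfloor n/m\rfloor$ disjoint blocks. Fix $\epsilon>0$. By Chebyshev's inequality there is a $b$ such that the sets
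$$E_n=\{|Z_n|\le b,\ \sqrt n\,|\bar\psi_n-\mathbb E_0\psi|\le b\}$$
satisfy $P_{0,n}(E_n^c)\le\epsilon$. For $t\in\Theta_n=\sqrt n\,\Theta$ write
$$Q_t=P_{t/\sqrt n,\,n},\qquad q_t=\exp\{t'Z_n-\tfrac12t'\Gamma t\}.$$
There are positive constants $C,c$, independent of $n$ and $t$, such that
$$Q_t(E_n)\le Ce^{-c\min(|t|^2,n)},\qquad 1_{E_n}q_t\le Ce^{-c|t|^2}.\tag{3}$$
The second bound is immediate. For the first, let $\rho=\min(|t|,\sqrt n)$. If $\rho\ge2b/c_0$, then by (2), on $E_n$ the average $\bar\psi_n$ is at distance at least $c_0\rho/(2\sqrt n)$ from its $Q_t$-expectation. Apply Hoeffding's inequality to each coordinate. Smaller values of $\rho$ are covered by enlarging $C$.

*2) Dominated convergence.* Put $w_n(t)=f(t/\sqrt n)/a$ and consider, for $t\in\Theta_n$, the joint measures
$$S_n=1_{E_n}(x)\,Q_t(dx)\,w_n(t)\,dt,\qquad\tilde S_n=1_{E_n}(x)\,q_t(x)\,Q_0(dx)\,dt.$$
Their conditional distributions given $x$ are $F_{x,n}$ and $G_{x,n}$, rescaled by $\sqrt n$. By (3), and since $\int w_n\,dt=n^{k/2}/a$, both give vanishing mass to $|t|>\sqrt n$. Hence
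$$\|S_n-\tilde S_n\|\le C\int_{\Theta_n}|w_n-1|e^{-c|t|^2}dt+\int_{\Theta_n\cap B(\sqrt n)}\|1_{E_n}(Q_t-q_tQ_0)\|\,dt+o(1).$$
Splitting into shells bounds the first integral by $a^{-1}\sum_{j\ge1}j^ke^{-c(j-1)^2}\eta(j/\sqrt n)$. This tends to zero because $\eta$ is bounded and $\eta(0+)=0$. The second integrand, extended by zero, is at most $2Ce^{-c|t|^2}$. It tends to zero for each $t$, by the LAN expansion with $h=t'g$ and Lemma 1. Thus $\|S_n-\tilde S_n\|\to0$.

On $E_n$, the marginal $\tilde S_n'$ has $Q_0$-density
$$\int_{\Theta_n}q_t\,dt\ge e^{-b-\|\Gamma\|}\lambda[\Theta_n\cap B(1)],$$
which stays away from zero by (A8). Lemma 2 gives $\int_{E_n}\|F_{x,n}-G_{x,n}\|\,dP_{0,n}\to0$. The complement of $E_n$ contributes at most $2\epsilon$. ∎

Note that zero need not be interior to $\Theta$, that the sets $\Theta_n$ need not converge, and that $f$ need not be bounded near zero.

## 4. Necessary and sufficient conditions

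Now let $\Theta=\mathbb R^k$. For each $n$ we are given an arbitrary experiment $\{P_{\theta,n}\}$, a prior measure $\mu_n$, and a measurable function $\Gamma_n(x)$ whose values are symmetric positive definite matrices. The joint measure is
$$S_n(dx,d\theta)=P_{\theta,n}(dx)\mu_n(d\theta)=S_n'(dx)F_{x,n}(d\theta).$$
Let $S_{n,t}$ be its image under $(x,\theta)\mapsto(x,\theta+t)$, and let $\Lambda_{n,t}=\log(dS_{n,t}/dS_n)$. The image of a set $D$ under the same map is written $D+t$, so that $S_{n,t}(D+t)=S_n(D)$. We make two assumptions.

(B1′) The masses $\|\mu_n\|$ are bounded.

(B2) The variables $\|\Gamma_n\|+\|\Gamma_n^{-1}\|$ are tight for $S_n$.

Le Cam's (B1) consists of (B1′) and the asymptotic shift invariance of $\mu_n$. His four conditions are as follows.

(a) $\|S_{n,s_n}-S_n\|\to0$ whenever $s_n\to0$.

(b) $S_{n,t}$ and $S_n$ are contiguous for each $t$.

(c) $\Lambda_{n,s+t}-\Lambda_{n,s}-\Lambda_{n,t}+s'\Gamma_nt\to0$ in $S_n$-probability for each $s$ and $t$.

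(d) For some measurable functions $\hat\theta_n(x)$, the errors $\hat\theta_n-\theta$ are tight for $S_n$.

**Theorem 2.** *Under (B1′) and (B2) the following are equivalent.*

(i) *There are measurable functions $T_n(x)$ such that the Gaussian measures $G_{x,n}=\mathcal N(T_n,\Gamma_n^{-1})$ satisfy $\int\|F_{x,n}-G_{x,n}\|\,S_n'(dx)\to0$.*

(ii) *Conditions (a), (b), (c) and (d) hold.*

(iii) *Conditions (c) and (d) hold.*

Le Cam's theorem is the equivalence of (i) and (ii) under (B1) and (B2). Condition (c) says that $\Lambda_{n,t}+\frac12t'\Gamma_nt$ is nearly additive in $t$, so we begin with a lemma on such processes. Let $e_1,\dots,e_k$ be the standard basis.

**Lemma 3.** *Let $A_n(t)$, $t\in\mathbb R^k$, be jointly measurable real processes on measure spaces of bounded mass. Suppose that $A_n(t)$ is tight for each $t$, and that $A_n(s+t)-A_n(s)-A_n(t)\to0$ in probability for each $s,t$. Put $Z_n=(A_n(e_1),\dots,A_n(e_k))'$. Then $A_n(t)-t'Z_n\to0$ in probability for each $t$.*

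**Proof.** Write $\approx$ when a difference tends to zero in probability, and $\langle t\rangle\in[0,1)^k$ for $t$ modulo $\mathbb Z^k$. The process $Y_n(t)=A_n(t)-t'Z_n$ satisfies the same hypotheses and vanishes at each $e_i$. Therefore $Y_n(t)\approx Y_n(\langle t\rangle)$. For fixed $t,u$ and a fixed integer $j\ge1$ it follows that
$$jY_n(u)\approx Y_n(\langle ju\rangle),\qquad Y_n(t)\approx Y_n(\langle t+u\rangle)-Y_n(u).$$
Replace $u$ by an independent variable $U$, uniform on $[0,1)^k$, and call the product measure $\Pr$. By bounded convergence and Fatou's lemma, both relations persist and $Y_n(U)$ is tight. Since $\langle jU\rangle$ is again uniform, the first relation gives
$$\limsup_n\Pr\{|Y_n(U)|>\epsilon\}\le\limsup_n\Pr\{|Y_n(U)|>j\epsilon-1\}.$$
Letting $j\to\infty$ shows that $Y_n(U)\approx0$. Since $\langle t+U\rangle$ is uniform too, the second relation gives $Y_n(t)\approx0$. ∎

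The reduction to a periodic function is classical for Cauchy's equation, whose history is surveyed by Reem (2017). The last step is the self-correction device of Blum, Luby and Rubinfeld (1993).

**Proof of Theorem 2.** We omit the subscript $n$. Clearly (ii) implies (iii). Steps 1 to 4 show that (iii) implies (i), and Step 5 shows that (i) implies (ii).

*1) Condition (c) implies (b) and the tightness of each $\Lambda_t$.* By Markov's inequality, $S\{\Lambda_{\pm t}>b\}\le e^{-b}\|S\|$. Since $\Lambda_0=0$, condition (c) with $s=-t$ says that $\Lambda_t+\Lambda_{-t}+t'\Gamma t\to0$ in probability. With (B2), this bounds $\Lambda_t$ from below as well, so $\Lambda_t$ is tight. The inequality
$$S(D)\le S\{\Lambda_t<-b\}+e^bS_t(D)$$
then shows that $S_t(D)\to0$ implies $S(D)\to0$. The same implication for $-t$ and $D-t$ is the converse.

*2) A measurable version of the likelihood ratios.* Take the Lebesgue decomposition
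$$S=\varphi\cdot(S'\times\lambda)+1_NS,$$
where $N$ is $(S'\times\lambda)$-null and $\varphi$ is finite and vanishes on $N$. By Fubini's theorem, $\int S(N+t)\,dt=(S'\times\lambda)(N)=0$. Hence there is one $t_0$ such that $S(N+t_0)=0$ for all $n$. By (b),
$$S\{\varphi=0\}=S(N)=S_{t_0}(N+t_0)\to0.$$
Define $r_t(x,\theta)=\varphi(x,\theta-t)/\varphi(x,\theta)$, with $r_t=0$ where $\varphi=0$. Then $r_tS\le S_t$ and, by (b) again,
$$\|S_t-r_tS\|\le S(N)+S_t\{\varphi=0\}\to0.\tag{4}$$
In particular $r_t-e^{\Lambda_t}\to0$ in probability. Since $\Lambda_t$ is tight, $\log r_t-\Lambda_t\to0$ in probability.

*3) The quadratic expansion.* Put $A(t)=\log r_t+\frac12t'\Gamma t$, with $A(t)=0$ where $r_t=0$. By (c), (B2) and Steps 1 and 2, Lemma 3 applies. It gives a tight vector $Z=Z(x,\theta)$ such that $\Lambda_t-\log q_t\to0$ in probability, where
$$q_t=\exp\{t'Z-\tfrac12t'\Gamma t\}.$$
Fix $b$ and let $E=\{|Z|+\|\Gamma\|+\|\Gamma^{-1}\|\le b\}$. By Lemma 1 and (4), $\int_E|r_t-q_t|\,dS\to0$ for each $t$. This integral is at most $(1+e^{b|t|})\|S\|$. Therefore, for every $R\ge1$,
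$$\Delta:=\int_E\int_{B(R)}|r_t-q_t|\,dt\,dS\to0.\tag{5}$$

*4) The Gaussian approximation.* Let
$$H_{x,\theta}=\mathcal N\big(\theta-\Gamma^{-1}Z(x,\theta),\ \Gamma^{-1}\big),\qquad W=\{\xi:|\xi-\theta|\le R,\ (x,\xi)\notin N\}.$$
For $S$-almost every $(x,\theta)$, the set $W$ is a ball less a Lebesgue null set. At a point $\xi=\theta-t$ of $W$, the density of $H_{x,\theta}$ is proportional to $q_t$. That of $F_x$ is $\varphi(x,\theta-t)$, which is proportional to $r_t$ if $\varphi(x,\theta)>0$. Conditioning a probability measure on $W$ moves it by twice the mass of $W^c$. So (1) gives
$$\|F_x-H_{x,\theta}\|\le2F_x(W^c)+2H_{x,\theta}(W^c)+2\,\frac{\int_{B(R)}|r_t-q_t|\,dt}{\int_{B(R)}q_t\,dt}.$$
If $\varphi(x,\theta)=0$ or $F_x(W)=0$, the last term equals 2 and the inequality is trivial.

On $E$, the denominator is at least $e^{-b}\lambda[B(1)]$, and $H_{x,\theta}(W^c)\le(b^4+kb)/R^2$ by Chebyshev's inequality. For the first term, note that under $S(dx,d\theta)F_x(d\xi)$ both $(x,\theta)$ and $(x,\xi)$ have distribution $S$. If $|\xi-\theta|>R$, one of $\xi,\theta$ is farther than $R/2$ from $\hat\theta(x)$. Altogether,
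$$\frac12\int\|F_x-H_{x,\theta}\|\,dS\le S(E^c)+S(N)+2S\{|\hat\theta-\theta|>R/2\}+\frac{b^4+kb}{R^2}\|S\|+\frac{e^b\Delta}{\lambda[B(1)]}.$$
Let $n\to\infty$, then $R\to\infty$, then $b\to\infty$. By Step 2, (5), (d), (B2) and the tightness of $Z$, the left side tends to zero.

It remains to remove $\theta$ from the center. The distance $\|F_x-\mathcal N(v,\Gamma^{-1})\|$ is measurable in $x$ and continuous in $v$. Enumerate $\mathbb Q^k$, and let $T(x)$ be the first point at which this distance is within $1/n$ of its infimum over $v\in\mathbb R^k$. Then $T$ is measurable and, for every $\theta$,
$$\|F_x-\mathcal N(T,\Gamma^{-1})\|\le\|F_x-H_{x,\theta}\|+1/n.$$
Integration with respect to $S$ gives (i).

*5) Necessity.* Assume (i) and let $\tilde S=S'(dx)G_x(d\theta)$. Then $\|S_t-\tilde S_t\|=\|S-\tilde S\|\to0$, whatever $t$. The elementary Gaussian bounds
$$\|\tilde S_s-\tilde S\|\le\int\min\{2,(s'\Gamma s)^{1/2}\}\,dS',\qquad\tilde S\{|\theta-T|>b\}\le\int\min\{1,k\|\Gamma^{-1}\|/b^2\}\,dS',$$
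together with (B2), give (a), and (d) with $\hat\theta=T$. The log likelihood ratios of $\tilde S$ are
$$\tilde\Lambda_t=t'\Gamma(\theta-T)-\tfrac12t'\Gamma t,$$
for which the expression in (c) is identically zero. Step 1, applied to $\tilde S$, shows that $\tilde S_t$ and $\tilde S$ are contiguous. Hence all four sequences $S,\tilde S,S_t,\tilde S_t$ are contiguous, which proves (b).

Let $p,\tilde p,p_t,\tilde p_t$ be their densities with respect to their sum. By Markov's inequality, $\tilde p/p\to1$ in $S$-probability. Likewise $\tilde p_t/p_t\to1$ in $S_t$-probability, hence in $S$-probability. Thus $\Lambda_t-\tilde\Lambda_t\to0$ in $S$-probability, and (c) follows. ∎

We close with two comments. First, neither condition in (iii) can be dropped. Take $k=1$, $\Gamma_n=1$ and no observations, so that the posterior distribution is the prior. The priors $\frac12\mathcal N(0,1)+\frac12\mathcal N(n,1)$ satisfy (c), and a fixed non-Gaussian prior satisfies (d). In both cases (i) fails.

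Second, the center $\theta-\Gamma^{-1}Z$ comes from fitting a quadratic to the log likelihood at finitely many points, as in the one-step estimates of Le Cam (1960). The difference is that the fit is made at $\theta$, where (c) applies as it stands, and not at $\hat\theta$. No likelihood ratio is ever evaluated at an estimated point. The estimate $\hat\theta$ serves only to show that two independent draws from the posterior distribution are not far apart.
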